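# Additive isotone regression for arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the covariate distributions for which the additive isotone least squares estimator is consistent. Every distribution splits into two parts. On the first the estimator reproduces the responses exactly, at every sample size. On the second it is strongly consistent. The first part is characterized by monotone relations between the covariates. For two covariates and bounded components, the error at a typical observation of the second part is $O_P(n^{-1/3})$, whatever the design. For three covariates no such rate exists: convergence can be arbitrarily slow, even at a point that carries half of the sample.

## 1. Introduction

This paper asks what the additive isotone least squares estimator does when nothing is assumed about the covariates. Our main result is a dichotomy. The law of the covariates determines a set $A$. Observations in $A$ are interpolated, and outside $A$ the estimator is consistent. In particular, there is no design on part of which a fraction of the noise is removed in the limit and the rest is kept. The result needs only a second moment of the response, and it covers misspecified models.

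The question is suggested by two observations of Mammen and Yu [13], who study the oracle property of this estimator for a design density that is bounded away from zero and infinity on a cube. They note that the components are not unique if the covariates are ordered alike, a form of the concurvity of Buja, Hastie and Tibshirani [5]. In their simulations, however, it is strong negative correlation that does the most harm. Concurvity in the usual sense does not distinguish the two signs, so it cannot be the right criterion. There is also a practical reason to ask. Covariates are often discrete or linked by an exact identity, and the estimator has no tuning parameter that could protect it.

The estimator goes back to Bacchetti [2]. Chen and Samworth [6] prove consistency of shape-constrained generalized additive models for designs with a Lebesgue density and full support. Guntuboyina and Sen [8] and Ren [14] treat lattice designs, and Han and Wellner [10] treat the uniform design on the square. At the other extreme, Guyader et al. [9] show that backfitting an increasing and a decreasing function of one variable ends in interpolation. This is the design $X_2=-X_1$. We know of no earlier necessary and sufficient condition, and of no earlier rate that holds for all bivariate designs. If the components are restricted by a known bound, entropy arguments give the usual rate for every design. The difficulty is that the least squares components need not be bounded when their sum is.

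Our proofs use the dual cone of the least squares problem. Its elements correspond to the cancellation conditions of additive conjoint measurement, see Scott [15] and Krantz et al. [11]. We show that a single violation of such a condition in a finite sample bounds the local variation of all later fits. For the rates we also use truncated test functions, an idea from elliptic equations (Stampacchia [16]), the adaptive partitions of Birman and Solomyak [4], and a union bound over subspaces as in Birgé and Massart [3].

The dichotomy and the description of $A$ are given in the next section. Rates are treated in Section 3 and examples in Section 4. All proofs are in the Appendix. The results concern the fitted sum, because the components need not be identified in this generality.

## 2. Consistency of additive isotone regression

We call $f(x)=f_1(x_1)+\dots+f_d(x_d)$ *additive isotone* if all $f_j:\mathbb R\to\mathbb R$ are nondecreasing. A least squares estimator $\hat f$ is any minimizer of

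$$\sum_{i=1}^n\{Y^i-f(X^i)\}^2$$

over such functions. The fitted values $\hat f(X^i)$ are unique. We use the following assumptions.

(A1) The pairs $(X^i,Y^i)$ are independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, and $EY^2<\infty$.

(A2) $E(Y\mid X)=m(X)$ for an additive isotone function $m=m_1+\dots+m_d$.

(A3) The error $\varepsilon=Y-m(X)$ satisfies $E[e^{s\varepsilon}\mid X]\le e^{\sigma^2s^2/2}$ for all real $s$.

The law $P$ of $X$ is arbitrary. It may have atoms, singular parts and unbounded support. Condition (A3) is needed only for rates. We write $\|\cdot\|_n$ for the empirical $L_2$ norm and $|\cdot|$ for the Euclidean norm. The letters $c,C$ stand for positive constants that may change from line to line.

A point $x$ is called *free* if for every $k$, almost surely, every real number is the value at $x$ of an additive isotone function that vanishes at $X^1,\dots,X^k$. Let $A$ be the set of free points. It depends only on $P$. It is a Borel set, because the event in the definition depends only on the order and the ties of the $k+1$ points in each coordinate.

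Let $\mathcal M$ be the set of functions in $L_2(P|_{A^c})$ that are almost everywhere limits of additive isotone functions. This is a closed convex cone. Let $m^*$ minimize $E[\{Y-g(X)\}^2;\,X\notin A]$ over $g\in\mathcal M$. Under (A2) we have $m^*=m$ on $A^c$.

**Theorem 1.** *Assume (A1). The following statements hold with probability one.*

*(i) For all $n$, $\hat f(X^i)=Y^i$ whenever $i\le n$ and $X^i\in A$. For $P$-almost every $x\in A$, every real number is the value $\hat f(x)$ of some least squares estimator.*

*(ii) Every sequence of least squares estimators converges to $m^*$ in $P$-measure on $A^c$, and*

$$\frac1n\sum_{i:\,X^i\notin A}\{\hat f(X^i)-m^*(X^i)\}^2\to0 .$$

The strong law of large numbers now gives the exact limit of the loss.

**Corollary 1.** *Under (A1) and (A2), $\|\hat f-m\|_n^2\to E[\varepsilon^2;\,X\in A]$ almost surely. If $\operatorname{Var}(Y\mid X)>0$ almost surely, the estimator is therefore consistent if and only if $P(A)=0$.*

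It remains to describe $A$. A *monotone relation* for points $x^1,\dots,x^n$ is an additive isotone function $g_1+\dots+g_d$ that vanishes at all of them. It *isolates* $x^i$ if there is a $j$ with $g_j(x^i_j)\ne g_j(x^l_j)$ for all $l\neq i$. Inequalities between vectors are meant coordinatewise. For $d=2$ and continuous marginal distribution functions $F_1,F_2$, put

$$\gamma(t)=\Pr\{F_1(X_1)\le t,\ F_2(X_2)\le1-t\},\qquad 0\le t\le 1 .$$

This is the copula of $X$ along the antidiagonal.

**Theorem 2.**

*(i) Almost surely, $X^i\in A$ if and only if, for every $n\ge i$, some monotone relation for $X^1,\dots,X^n$ isolates $X^i$.*

*(ii) Every $x\in A$ satisfies $\Pr(X\le x)=\Pr(X\ge x)=0$. If $X$ has a Lebesgue density, then $P(A)=0$.*

*(iii) For $d=2$, $A=\{x:\Pr(X\le x)=\Pr(X\ge x)=0\}$. If the marginals are continuous, $P(A)$ equals the Lebesgue measure of $\{t:\gamma(t)=0\}$.*

*(iv) Let $d\ge3$. Suppose that $(X_1,\dots,X_{d-1})$ takes values in a product $D$ of open intervals and has a positive density there. Let $X_d=-\varphi(X_1,\dots,X_{d-1})$, with $\varphi$ continuous and strictly increasing in each argument. If*

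$$g(\varphi(x))=g_1(x_1)+\dots+g_{d-1}(x_{d-1}),\qquad x\in D, \tag{1}$$

*for some strictly increasing $g,g_1,\dots,g_{d-1}$, then $P(A)=1$. Otherwise $P(A)=0$.*

By (i), only concurvity in which all functions move in the same direction can destroy consistency of the fit. By (ii), any design density suffices, without bounds or conditions on its support. In (iv) no two distinct design points are comparable, so isotone regression for the coordinatewise order would always interpolate. The additive estimator does so only on the special surfaces (1). Thus the simple criterion (iii) has no direct extension to $d\ge3$.

## 3. Rates for additive isotone regression

For two covariates the dichotomy takes a quantitative form: a typical observation is either interpolated or estimated at the univariate rate.

**Theorem 3.** *Let $d=2$, assume (A1)–(A3), and let $m_1,m_2$ be bounded. For every $\eta>0$ there is a set $G\subset A^c$ with $P(A^c\setminus G)<\eta$ and*

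$$\frac1n\sum_{i:\,X^i\in G}\{\hat f(X^i)-m(X^i)\}^2=O_P(n^{-2/3}).$$

*In particular, $\{\hat f(X^1)-m(X^1)\}\,1\{X^1\notin A\}=O_P(n^{-1/3})$.*

In general one cannot take $\eta=0$, see Section 4. The loss over all observations is controlled by

$$\kappa_n=\int_0^1\frac{dt}{1+n\gamma(t)} .$$

By Theorem 2(iii), $\kappa_n$ decreases to $P(A)$.

**Theorem 4.** *Let $d=2$, assume (A1)–(A3), and let the marginals of $X$ be continuous. Put $v^2=\operatorname{Var}m(X)$. Then, for all $n$ and with a universal constant $C$,*

$$E\|\hat f-m\|_n^2\le C\{\sigma^2\kappa_n+(v\sigma^2\kappa_n)^{2/3}\}.$$

Here the components may be unbounded. If the covariates are positively quadrant dependent in the sense of Lehmann [12], then $\gamma(t)\ge t(1-t)$ and $\kappa_n\le C\log(en)/n$. This holds however strong the dependence is. Negative dependence makes $\gamma$ smaller and the bound larger, in line with the simulations in [13].

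Theorem 3 says that, with two covariates, a badly behaved region of the design cannot spoil the rate elsewhere. With three covariates it can.

**Theorem 5.** *Let $d=3$, and let $Y$ be standard normal and independent of $X$, so that $m=0$. For every positive sequence $\delta_n\to0$ there is a law $P$ on $\mathbb Z^3$, with $P(A)=0$ and an atom $x^*$ of mass $1/2$, such that*

$$\limsup_{n\to\infty}\Pr\{\hat f(x^*)>\delta_n\}=1 .$$

*There is also such a law for which $\Pr\{\hat f(x^*)>c/(\log n)^2\}\to1$ for some $c>0$.*

The average of the responses at $x^*$ has error $O_P(n^{-1/2})$. Least squares does much worse because a small bias at $x^*$ allows large increments of the components far away, and these increments are used to fit noise.

## 4. Examples

*Equal and opposite orders.* Let $X_1$ be uniform on $(0,1)$. For $X_2=X_1$ the components are not identified, but $P(A)=0$ and $\kappa_n$ is of order $(\log n)/n$. For $X_2=1-X_1$ we have $P(A)=1$. If the second design is mixed with a fraction $\eta>0$ of the uniform law on the square, then $\gamma(t)\ge\eta t(1-t)$ and consistency returns.

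*Identities between covariates.* If the covariates are continuously distributed shares that add up to one, the functions $g_j(t)=t-1/d$ isolate every observation. The estimator then interpolates all data. The same happens in Theorem 2(iv) for $D=(0,\infty)^2$ and $\varphi(x)=x_1+x_2+x_1x_2$, since $\log(1+\varphi)$ is additive.

For $\varphi(x)=x_1+x_2+x_1x_2^2$, in contrast, the estimator is consistent. Indeed $\varphi(3,1)=\varphi(1,2)$ and $\varphi(1,3)=\varphi(6,1)$. Under (1) this would force $\varphi(3,3)=\varphi(6,2)$, but these values are 33 and 32.

*Block designs.* Divide $(0,1)$ into countably many intervals $(\alpha_k,\beta_k)$ with lengths $p_k$, where $\sum p_k=1$. Let $X_1$ be uniform and put $X_2=X_1+1-\alpha_k-\beta_k$ on the $k$th interval. On that interval $\gamma(t)=\min(t-\alpha_k,\beta_k-t)$, so

$$\kappa_n=\frac2n\sum_k\log(1+np_k/2).$$

On the sample, the indicator of a block and its negative are both additive isotone. Hence the estimator is a separate isotone regression on each block. For $m=0$ and $N(0,\sigma^2)$ errors, a block with $l$ observations contributes $\sigma^2(1+1/2+\dots+1/l)$ to the expected sum of squared errors, see Amelunxen et al. [1]. So $E\|\hat f\|_n^2$ lies between constant multiples of $\sigma^2\kappa_n$, and the bound of Theorem 4 is attained. By choice of the $p_k$, it tends to zero as slowly as one likes.

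## Appendix: Proofs

For points $x^1,\dots,x^n$, the vectors $(f(x^i))_i$ with $f$ additive isotone form a finitely generated, hence closed, cone $H$. We call $r$ a *dual vector* if $\langle r,h\rangle\le0$ for all $h\in H$. Put $R_j(t)=\sum_ir_i1\{x^i_j\le t\}$. Then $r$ is dual if and only if $\sum r_i=0$ and all $R_j\ge0$.

Let $t_{j,1}<t_{j,2}<\dots$ be the distinct values of coordinate $j$. The open intervals between consecutive values are called *gaps*. For a dual vector, summation by parts gives

$$-\sum_ir_if(x^i)=\sum_j\sum_kR_j(t_{j,k})\{f_j(t_{j,k+1})-f_j(t_{j,k})\}, \tag{2}$$

and every term on the right is nonnegative.

The residual vector $\hat r=(Y^i-\hat f(X^i))_i$ is dual and orthogonal to the fit. Therefore $\|\hat f\|_n\le\|Y\|_n$, and

$$\sum_i\hat r_i\{\hat f(X^i)-f(X^i)\}\ge0\quad\text{for all additive isotone }f. \tag{3}$$

By the bipolar theorem, $x$ is free if and only if for every $k$, almost surely, all dual vectors $(r_0,\dots,r_k)$ of $x,X^1,\dots,X^k$ have $r_0=0$.

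### A.1. Proof of Theorem 1

A *box* is a set $B=B_1\times\dots\times B_d$ in which each $B_j$ is either a single atom of $X_j$ or an open interval with rational endpoints. There are countably many boxes. We write $\operatorname{osc}(f_j,I)=\sup_If_j-\inf_If_j$. A box $B$ of positive probability is *stable* if there are a constant $C$ and finitely many boxes $B^l$ of positive probability such that

$$\sum_j\operatorname{osc}(f_j,B_j)\le C\sum_l\inf_{B^l}|f|\quad\text{for all additive isotone }f=f_1+\dots+f_d. \tag{4}$$

**Lemma 6.** *No stable box meets $A$. If $X^0,X^1,\dots$ are independent with law $P$, then almost surely the following are equivalent:*

*(a) $X^0\notin A$;*

*(b) for some $k$, no monotone relation for $X^0,\dots,X^k$ isolates $X^0$;*

*(c) $X^0$ lies in a stable box.*

*Proof.* Let $B$ be stable. For large $k$, with positive probability, $X^1,\dots,X^k$ visit $B$ and all $B^l$. By (4), an additive isotone function that vanishes at these points vanishes on $B$. So no point of $B$ is free, and (c) implies (a).

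Next we show that (a) implies (b). Let $x\notin A$. For some $k$, with positive probability, $x,X^1,\dots,X^k$ have a dual vector with $r_0\ne0$. Disjoint groups of $k$ observations are independent, and dual vectors can be extended by zeros. Thus almost surely such a vector exists for all large sample sizes. Suppose that a relation isolates $x$ in coordinate $j$. Then $x_j$ is not tied, and (2) shows that $R_j$ vanishes immediately to the left and right of $x_j$. The jump of $R_j$ at $x_j$ is $r_0$, so $r_0=0$, a contradiction.

To show that (b) implies (c), let $O_j$ be the union of all open intervals $I$ for which $\operatorname{osc}(f_j,I)$ has a bound as on the right of (4). This is a nonrandom open set. Almost surely:

- no $X^l$ lies in a box of probability zero;
- ties in coordinate $j$ occur only at atoms of $X_j$;
- $X^0_j$ is not an endpoint of a component of $O_j$, unless it is an atom.

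Fix such a realization $x^0,x^1,\dots$ and a $k$ as in (b). It suffices to prove that $x^0_j\in O_j$ whenever $x^0_j$ is not an atom.

Such a value $x_j^0$ is not tied. There is an adjacent gap $I=(t,t')$ with $g_j(t)=g_j(t')$ for every monotone relation. Otherwise a sum of at most two relations would isolate $x^0$. The vector $(-1\{x^l_j>t\})_l$ is not in $H$, for otherwise adding the function $1\{x_j>t\}$ would give a relation that increases across $I$. By the bipolar theorem there is a dual vector $r$ with $R_j(t)>0$.

Let $I'$ be an open interval with closure in $I$. Choose boxes $B^l\ni x^l$, $0\le l\le k$, using singletons at atomic coordinates and short intervals elsewhere. If the intervals are short enough, all configurations $y^l\in B^l$ have the same order and ties as $x^0,\dots,x^k$, and their gap corresponding to $I$ contains $I'$. Hence $r$ is dual for each of them, and (2) gives

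$$R_j(t)\operatorname{osc}(f_j,I')\le\sum_l|r_l|\,|f(y^l)| .$$

The boxes have positive probability. Taking infima over the $y^l$ shows that $I'\subset O_j$, and so $I\subset O_j$. Now $x^0_j$ is an endpoint of $I$ but not of a component of $O_j$. Therefore $x_j^0\in O_j$. □

*Proof of Theorem 1.* By Fubini's theorem, almost surely every dual vector of $X^1,\dots,X^n$ vanishes at each $i$ with $X^i\in A$. This applies to $\hat r$. Adding to $\hat f$ an additive isotone function that vanishes on the sample gives another least squares estimator. With the definition of $A$ and Fubini's theorem, this proves (i).

For (ii), put $m^*=0$ on $A$ and $\zeta=\{Y-m^*(X)\}1\{X\notin A\}$. Since $m^*$ is a projection onto a cone,

$$E\,\zeta\{g(X)-m^*(X)\}\le0\quad\text{for all }g\in\mathcal M. \tag{5}$$

Almost surely, a sequence of additive isotone functions converges to $m^*$ at all $X^i\notin A$. The cone of any finite configuration is closed. Hence, for each $n$, some additive isotone function equals $m^*$ at all $X^i\notin A$ with $i\le n$. From (3) and (i) we get

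$$\|(\hat f-m^*)1_{A^c}\|_n^2\le\frac1n\sum_i\zeta^i\{\hat f(X^i)-m^*(X^i)\}. \tag{6}$$

For any box, $\inf_B|\hat f|\le\|Y\|_n/P_n(B)^{1/2}$, where $P_n$ is the empirical measure. By (4) and the strong law, each stable box $B$ has a nonrandom constant $L_B$ such that almost surely, for all large $n$ and all least squares estimators,

$$\sup_B|\hat f|+\sum_j\operatorname{osc}(\hat f_j,B_j)\le L_B. \tag{7}$$

Enumerate the stable boxes and let $G_k$ be the union of the first $k$. By Lemma 6, $G_k\subset A^c$ and $P(A^c\setminus G_k)\to0$. Uniformly bounded monotone functions have finite $L_2$ bracketing numbers under every law (van der Vaart and Wellner [17], Theorem 2.7.5). Consequently the strong law holds for $\zeta(f-m^*)1_{G_k}$ and for $(f-m^*)^21_{G_k}$, uniformly over additive isotone $f$ that satisfy (7) on the first $k$ stable boxes. Fix a realization on which these uniform laws hold for all $k$, together with (6), (7) and the strong laws for $Y^2$, $m^*(X)^2$ and $\zeta^21\{X\notin G_k\}$.

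Take any subsequence of least squares estimators. By (7), Helly's theorem and a diagonal argument, a further subsequence converges at every point of every stable box to a function $g$. Along it, dominated convergence and the uniform law give

$$\|(\hat f-m^*)1_{G_k}\|_n^2\to\int_{G_k}(g-m^*)^2\,dP. \tag{8}$$

These limits are bounded uniformly in $k$, so $g\in\mathcal M$.

In the same way, the terms of (6) with $X^i\in G_k$ have total limit $E[\zeta(g-m^*)(X);\,X\in G_k]$. The remaining terms contribute at most $\|\zeta1_{G_k^c}\|_n(\|Y\|_n+\|m^*\|_n)$ in absolute value, and the limit of this bound tends to zero as $k\to\infty$. Thus the right side of (6) converges to the left side of (5). It follows that the left side of (6) tends to zero along the subsequence, and (8) gives $g=m^*$ almost everywhere on $A^c$. The original subsequence was arbitrary, so (ii) follows. □

### A.2. Proof of Theorem 2

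Claim (i) is the equivalence of (a) and (b) in Lemma 6.

For (ii), suppose that $f(X^1)=0$. Then $X^1\le x$ implies $f(x)\ge0$, and $X^1\ge x$ implies $f(x)\le0$. This gives the first assertion. In particular, $A$ lies in the lower set $S=\{x:\Pr(X\le x)=0\}$. The interior of $S$ is covered by countably many orthants of probability zero. The boundary of $S$ meets each line parallel to $(1,\dots,1)$ at most once, so it has Lebesgue measure zero. This gives the second assertion.

For (iii), let both closed quadrants at $x$ have probability zero. Consider the additive isotone functions

$$y\mapsto1\{y_1\ge x_1\}+1\{y_2\ge x_2\}-1,\qquad y\mapsto 1\{y_1>x_1\}+1\{y_2>x_2\}-1 .$$

Both vanish $P$-almost everywhere, and their values at $x$ are $1$ and $-1$. So $x$ is free.

For continuous marginals put $U_j=F_j(X_j)$ and $T=\{\gamma=0\}$. The two quadrant probabilities at $X$ differ by $1-U_1-U_2$. Hence $X\in A$ if and only if $U_2=1-U_1$ and $U_1\in T$. For $t\in T$, the events $\{U_1\le t\}$ and $\{1-U_2\le t\}$ agree almost surely. Apply this to a countable dense subset of $T$. All but countably many points of $T$ are limits of this subset from both sides. So $U_1\in T$ implies $U_2=1-U_1$ almost surely, and $P(A)=\Pr(U_1\in T)$.

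We turn to (iv). Under (1), the functions $g_1,\dots,g_{d-1}$ and $g_d(t)=-g(-t)$ give, for each finite sample, a relation that almost surely isolates every observation. Thus $P(A)=1$ by (i).

Suppose that (1) fails. We use the theorem of Debreu [7], see also [11], Chapter 6. For a continuous, coordinatewise strictly increasing $\varphi$, it states that (1) holds unless there are arguments with

$$\varphi(a,v)\ge\varphi(b,u),\quad\varphi(b,w)\ge\varphi(c,v),\quad\varphi(c,u)>\varphi(a,w)\qquad(d=3),$$

$$\varphi(a,u)\ge\varphi(b,u),\quad\varphi(b,v)>\varphi(a,v)\qquad(d\ge4).$$

In the second line the coordinates are split into two nonempty groups. By slightly increasing $a$, and then $b$ in the first line, we can make all inequalities strict. In each coordinate, the arguments on the left are a permutation of those on the right. Now lower all coordinates of the left points slightly, and lift all points to the surface $\Sigma=\{(x,-\varphi(x)):x\in D\}$. In each of the $d$ coordinates, the left points can be matched with strictly larger right points. A further small perturbation removes all ties. The weights $+1$ on the left points and $-1$ on the right points form a nonzero dual vector.

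Let $V_j$ be the set of $t$ such that some configuration in $\Sigma$ without ties has a dual vector with $R_j>0$ near $t$. Each $V_j$ is open, and we have just seen that it is nonempty. We claim:

$$\text{if }x\in\Sigma\text{ and }x_l\in V_l\text{ for all }l\ne j,\text{ then }x_j\in V_j\text{ and }x\notin A. \tag{9}$$

To see this, take a configuration for each $l\ne j$, perturb the configurations so that they have no ties with each other or with $x$, and add their dual vectors. The sum has $R_l\ge c$ near $x_l$ for all $l\ne j$. Add weights $c$ and $-c$ at points $y,y'\in\Sigma$ close to $x$, chosen without ties and with $y_j<y'_j$. The result is still dual. The choice $y_j<x_j<y'_j$ shows that $x_j\in V_j$. The choice $y=x$ gives a dual vector with nonzero weight at $x$. It remains dual when the other points are moved slightly, so such a configuration occurs with positive probability. This proves (9).

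Write $D=D_1\times\dots\times D_{d-1}$, and let $t\in D_1$ lie in the closure of $V_1$. Choose $x\in\Sigma$ with $x_1=t$ and $x_l\in V_l$ for $2\le l<d$. By strict monotonicity and the intermediate value theorem, we can move $x_1$ slightly into $V_1$, and $x_2$ within $V_2$, without changing $\varphi$. Then (9) gives $x_d\in V_d$. A second use of (9) gives $t\in V_1$. Since $D_1$ is connected, $V_1=D_1$. Likewise $V_l=D_l$ for all $l<d$. By (9) with $j=d$, no point of $\Sigma$ is free. □

### A.3. Proof of Theorem 3

By scaling we take $\sigma=1$ here and in A.4. For an interval $J$ in a given ordering of $\{1,\dots,n\}$, let $|J|$ be its cardinality and $V_J(u)$ the total variation of the vector $u$ along $J$.

**Lemma 7.** *Let $\varepsilon$ have independent coordinates with $Ee^{s\varepsilon_i}\le e^{s^2/2}$. Fix two orderings of $\{1,\dots,n\}$ and, for $j=1,2$, a partition $\mathcal J_j$ into intervals of the $j$th ordering. There is a random variable $Z\ge0$ with $EZ\le C$ such that, simultaneously for all $u=u_1+u_2$ in $\mathbb R^n$,*

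$$\langle\varepsilon,u\rangle\le\tfrac12|u|^2+C\sum_{j=1}^2\sum_{J\in\mathcal J_j}\Big[1+\{|J|V_J(u_j)^2\}^{1/3}\Big]+Z .$$

*The constant $C$ is universal.*

*Proof.* Bisect each $J\in\mathcal J_j$ repeatedly, by a fixed rule, into halves that are as equal as possible. Stop at an interval $I$ once $|I|V_I(u_j)^2\le1$. An interval of depth $k$ that is split has at most $2^{1-k}|J|$ points. With $a=|J|^{1/2}V_J(u_j)$, the number of such intervals is at most $\min(2^k,2^{(1-k)/2}a)$. The sum over $k$ is at most $Ca^{2/3}$. So the total number $M$ of final intervals, in both orderings, is at most a constant times the double sum in the lemma.

On each final interval let $\bar u_j$ equal the last value of $u_j$, and put $\bar u=\bar u_1+\bar u_2$. Then $|u-\bar u|^2\le2M$. Let $S_I$ be the largest absolute partial sum of $\varepsilon$ along $I$, divided by $|I|^{1/2}$. Summation by parts gives $\langle\varepsilon,u-\bar u\rangle\le\sum_IS_I$. Let $\Pi$ be the orthogonal projection onto the span of the indicators of the final intervals. Then

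$$\langle\varepsilon,u\rangle\le|\Pi\varepsilon|\,(|u|+\sqrt{2M})+\sum_IS_I\le\tfrac12|u|^2+M+W,\qquad W=|\Pi\varepsilon|^2+\sum_IS_I .$$

Now fix a pair of refinements with $M$ intervals. If $\xi$ is an independent standard normal vector, then

$$Ee^{|\Pi\varepsilon|^2/4}=Ee^{\langle\varepsilon,\Pi\xi\rangle/\sqrt2}\le Ee^{|\Pi\xi|^2/4}\le2^{M/2}.$$

Doob's inequality gives $Ee^{S_I}\le C$, and the $S_I$ belonging to one ordering are independent. By Hölder's inequality, $Ee^{W/12}\le e^{CM}$.

A pair of refinements is determined by listing, in depth-first order, whether each interval is split. Hence at most $4^M$ pairs have $M$ intervals. Let $Z$ be the maximum of $(W-C'M)_+$ over all pairs. For a large constant $C'$ we get $Ee^{Z/12}\le2$, and the lemma follows. □

*Proof of Theorem 3.* Put $u_j=\hat f_j-m_j$ and $u=u_1+u_2$, and let $L$ bound the oscillations of $m_1$ and $m_2$. For $a<b$ let $\tau(s)=\operatorname{med}(a,s,b)$, the median of the three numbers. Define

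$$\tilde u_1=\tau(u_1),\qquad\tilde u_2=-\tau(-u_2),\qquad\tilde u=\tilde u_1+\tilde u_2 .$$

Since $\tau$ is nondecreasing and 1-Lipschitz, $\tilde u^2\le u\tilde u$. This is the step that requires $d=2$.

The functions

$$\hat f_1-\tilde u_1=\operatorname{med}(\hat f_1-b,\ m_1,\ \hat f_1-a),\qquad\hat f_2-\tilde u_2=\operatorname{med}(\hat f_2+a,\ m_2,\ \hat f_2+b)$$

are nondecreasing. So (3) applies to $f=\hat f-\tilde u$. Identifying functions with their vectors of sample values, we have $\hat r=\varepsilon-u$, and therefore

$$|\tilde u|^2\le\langle u,\tilde u\rangle\le\langle\varepsilon,\tilde u\rangle .$$

Moreover, $m_1+\tilde u_1=\operatorname{med}(m_1+a,\hat f_1,m_1+b)$ is nondecreasing, with oscillation at most $L+b-a$. Thus $\tilde u_1$ has total variation at most $2L+b-a$, and the same holds for $\tilde u_2$. Apply Lemma 7 conditionally on the design. Use the orderings by the two covariates, with ties broken by index, and the trivial partitions. Simultaneously for all $a<b$ we obtain

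$$|\tilde u|^2\le C+Cn^{1/3}(2L+b-a)^{2/3}+2Z. \tag{10}$$

Let $B$ be a stable box. By (7), with probability tending to one, all values $u_1(x_1)$ and $-u_2(x_2)$ with $x\in B$ lie in a random interval $[a,b]$ of fixed length. For this interval $\tilde u=u$ on $B$. So (10) gives $\sum_{X^i\in B}u(X^i)^2=O_P(n^{1/3})$. The first claim follows with $G=G_k$ for large $k$.

By exchangeability,

$$\Pr\{X^1\in G,\ |u(X^1)|>Kn^{-1/3}\}\le E\min\{1,\ K^{-2}n^{2/3}\|u1_G\|_n^2\}.$$

This implies the second claim. □

### A.4. Proof of Theorem 4

Almost surely there are no ties. Let $\rho_i$ be the rank of $X^i_1$ and $z_i$ the rank of $-X^i_2$. The elements of $H$ are the vectors $\theta_i=f(\rho_i)-h(z_i)$ with $f,h$ nondecreasing on $\{1,\dots,n\}$. Put

$$w_k=\#\{i:\rho_i\le k<z_i\}=\#\{i:z_i\le k<\rho_i\},\qquad N=\sum_{k=1}^n\frac1{1+w_k}.$$

Note that $|w_{k+1}-w_k|\le1$ and $w_k\le n-k$.

**Lemma 8.** *There is a partition of $\{1,\dots,n\}$ into at most $3N$ intervals $J$, depending only on the ranks, such that for all $\theta,f,h$ as above*

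$$\sum_J|J|V_J(f)^2\le4|\theta|^2,\qquad\sum_J|J|V_J(h)^2\le4|\theta|^2 .$$

*Proof.* Starting with $a=1$, take $J=\{a,\dots,b\}$ with $b=a+\lfloor w_a/2\rfloor$, and continue from $b+1$. Then $|J|\ge(1+w_a)/2$, and $w_k\le3w_a/2$ on $J$. So each interval contributes at least $1/3$ to $N$.

Let $b>a$. At least $w_a-(b-a-1)\ge|J|$ indices satisfy $z_i\le a$ and $\rho_i\ge b$. The same bound holds for the indices with $\rho_i\le a$ and $z_i\ge b$.

Let $T_i$ be the closed interval with endpoints $f(\rho_i)$ and $h(z_i)$, which has length $|\theta_i|$. Put $F_J=(f(a),f(b))$. For an index of the first kind, $T_i$ contains the part of $F_J$ above $h(a)$. For an index of the second kind, it contains the part below $h(a)$. One of these parts has at least half the length of $F_J$. Writing $\lambda$ for length, we get

$$|J|V_J(f)^2\le4\sum_i\lambda(T_i\cap F_J)^2 .$$

The $F_J$ are disjoint, so $\sum_J\lambda(T_i\cap F_J)^2\le\theta_i^2$. This proves the first inequality. The second follows by symmetry. □

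*Proof of Theorem 4.* Subtracting a constant, we may assume $Em(X)=0$. Let $\theta$ and $\hat\theta$ be the sample vectors of $m$ and $\hat f$, and put $u=\hat\theta-\theta$. By (3), $|u|^2\le\langle\varepsilon,u\rangle$. Use Lemma 7 with the partition of Lemma 8 in both orderings, and apply Lemma 8 to $\hat\theta$ and to $\theta$. With Hölder's inequality this gives

$$|u|^2\le CN+CN^{2/3}(|u|^2+|\theta|^2)^{1/3}+2Z .$$

By Young's inequality, $|u|^2\le C(N+N^{2/3}|\theta|^{2/3}+Z)$. Since $N\ge1$, another use of Hölder's inequality yields

$$E|u|^2\le C\{EN+(EN)^{2/3}(nv^2)^{1/3}\}.$$

It remains to show that $EN\le4n\kappa_n$. Put $U^l=F_1(X^l_1)$ and $\tilde U^l=1-F_2(X^l_2)$, and fix $i$ and $t=U^i$. If $\#\{l:\tilde U^l\le t\}\ge\rho_i$, then $w_{\rho_i}\ge\#\{l\ne i:U^l\le t<\tilde U^l\}$. Otherwise $w_{\rho_i}\ge\#\{l\ne i:\tilde U^l\le t<U^l\}$. Given $t$, each of these two counts has the law of a binomial variable $\beta$ with parameters $n-1$ and $\gamma(t)$. Since

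$$E\frac1{1+\beta}\le\min\Big\{1,\frac1{n\gamma(t)}\Big\}\le\frac2{1+n\gamma(t)},$$

we obtain $E(1+w_{\rho_i})^{-1}\le4\kappa_n$. Summation over $i$ completes the proof. □

### A.5. Proof of Theorem 5

Let $q_0,q_1,\dots$ sum to one and satisfy $q_k\ge c(k+1)^{-2}$. For integers $t,k\ge0$ define

$$x^*=(1,0,0),\quad a_t=(t,0,-t),\quad b_k=(0,2^k,-2^k),\quad c_k=(2^k,2^k,-2^{k+1}).$$

Give mass $1/2$ to $x^*$ and mass $1/10$ to $a_0$. For each $k$, give mass $q_k/10$ to each of $a_{2^k},b_k,c_k$, and spread a further mass $q_k/10$ evenly over the $a_t$ with $2^k\le t<2^{k+1}$. Atoms are not free, by Theorem 2(ii). So $P(A)=0$, and Theorem 1 gives $\|\hat f\|_n\to0$ almost surely.

We show that along any sequence of pairs $(n,s)$ with $s\to\infty$ and $1\le nq_s2^{-s}\le8$,

$$\Pr\{\hat f(x^*)>cq_s\}\to1. \tag{11}$$

First we bound the growth of $\hat f_1$. Put $\alpha_k=\hat f_1(2^k)-\hat f_1(0)$. Additivity gives $\alpha_0=\hat f(x^*)-\hat f(a_0)$ and

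$$\alpha_{k+1}-2\alpha_k=\hat f(a_{2^{k+1}})-\hat f(c_k)-\hat f(a_{2^k})+\hat f(b_k).$$

Since $s\le\log_2n$, with probability tending to one every point in these identities with $k\le s$ is observed at least half as often as expected. Then $\alpha_0\le C\|\hat f\|_n$ and $|\alpha_{k+1}-2\alpha_k|\le C(k+1)\|\hat f\|_n$. Dividing by $2^{k+1}$ and summing, we get

$$\alpha_{s+1}\le C2^s\|\hat f\|_n=o_P(2^s). \tag{12}$$

Let $T$ be the set of integers $t$ with $2^s<t<t+1<2^{s+1}$ such that $a_t$ and $a_{t+1}$ are each observed exactly once, and the response at $a_{t+1}$ exceeds that at $a_t$ by at least one. Each of these points has expected count between $0.1$ and $0.8$, so $E|T|\ge c2^s$. Resampling one observation changes $|T|$ by at most four, and it does so with probability at most $Cq_s$. The Efron–Stein inequality gives $\operatorname{Var}|T|\le Cnq_s\le C2^s$. Hence $|T|\ge c2^s$ with probability tending to one.

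Let $R_j$ be the partial sums of the residual vector $\hat r$. For $2^s<t<2^{s+1}$, the only support point with first coordinate $t$ is $a_t$. For $t\in T$, the residual at $a_{t+1}$ minus the residual at $a_t$ is therefore $R_1(t+1)-2R_1(t)+R_1(t-1)$. Also $\hat f(a_{t+1})-\hat f(a_t)\le\hat f_1(t+1)-\hat f_1(t)$, because $\hat f_3$ is nondecreasing. Since $R_1\ge0$, it follows that

$$1-\{\hat f_1(t+1)-\hat f_1(t)\}\le R_1(t+1)+R_1(t-1),\qquad t\in T .$$

Summation over $T$ gives $|T|-\alpha_{s+1}\le2\sum_{t\in\mathbb Z}R_1(t)$.

Finally apply (2) to $f(x)=x_1+x_2+x_3$. This function equals one at $x^*$ and vanishes at all other support points. If $n_*$ observations fall on $x^*$ and have average response $\bar Y_*$, then

$$n_*\{\hat f(x^*)-\bar Y_*\}\ge\sum_{t\in\mathbb Z}R_1(t)\ge\tfrac12(|T|-\alpha_{s+1}).$$

By (12), the right side is at least $c2^s\ge cnq_s/8$ with probability tending to one. Moreover $n_*\le n$ and $\bar Y_*=O_P(n^{-1/2})=o_P(q_s)$. This proves (11).

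For the first assertion of the theorem we may assume that $\delta_n$ is nonincreasing. Choose the weights so that $q_s\ge\delta_{2^s}^{1/2}$ for infinitely many $s$, which is possible along a sufficiently sparse sequence. For these $s$, apply (11) with $n=\lceil2^s/q_s\rceil$. Then $n\ge2^s$, so $cq_s>\delta_n$ for large $s$.

For the second assertion take $q_s$ proportional to $(s+1)^{-2}$. Every large $n$ then admits an $s$ with $1\le nq_s2^{-s}\le8$, and for this $s$ we have $q_s\ge c/(\log n)^2$. □

## References

[1] Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3** 224–294.

[2] Bacchetti, P. (1989). Additive isotonic models. *J. Amer. Statist. Assoc.* **84** 289–294.

[3] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

[4] Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73** 331–355.

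[5] Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* **17** 453–510.

[6] Chen, Y. and Samworth, R. J. (2016). Generalized additive and index models with shape constraints. *J. Roy. Statist. Soc. Ser. B* **78** 729–754.

[7] Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences, 1959* 16–26. Stanford Univ. Press.

[8] Guntuboyina, A. and Sen, B. (2018). Nonparametric shape-restricted regression. *Statist. Sci.* **33** 568–594.

[9] Guyader, A., Jégou, N., Németh, A. B. and Németh, S. Z. (2012). A geometrical approach to iterative isotone regression. arXiv:1211.3930.

[10] Han, Q. and Wellner, J. A. (2018). Robustness of shape-restricted regression estimators: an envelope perspective. arXiv:1805.02542.

[11] Krantz, D. H., Luce, R. D., Suppes, P. and Tversky, A. (1971). *Foundations of Measurement, Vol. I.* Academic Press, New York.

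[12] Lehmann, E. L. (1966). Some concepts of dependence. *Ann. Math. Statist.* **37** 1137–1153.

[13] Mammen, E. and Yu, K. (2007). Additive isotone regression. *IMS Lecture Notes Monogr. Ser.* **55** 179–195. arXiv:0709.0888.

[14] Ren, H. (2026). Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448.

[15] Scott, D. (1964). Measurement structures and linear inequalities. *J. Math. Psych.* **1** 233–247.

[16] Stampacchia, G. (1965). Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* **15** 189–257.

[17] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
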